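\documentclass[11pt]{amsart}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Relative abundances identify Lotka--Volterra dynamics]{Relative abundances identify stochastic Lotka--Volterra dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

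\begin{abstract}
Sequencing measures the composition of a microbial community but not its size, and interactions inferred from such data are often suspected of being artefacts of normalisation. We prove that, for the self-limiting stochastic Lotka--Volterra diffusion, compositions determine the dynamics. The total biomass is never observed, the sampling times are any unbounded sequence with bounded gaps, the initial law is unknown, and the errors in the log-ratios have an arbitrary unknown distribution. For three or more species with independent environmental noises, the law of the record determines all growth rates, all noise intensities and the interaction matrix, up to the units of each species, if and only if the community is not neutral. The same holds for two species, apart from one interaction matrix that we leave undecided. Under an explicit condition the result extends to correlated environmental noise, whose full covariance is then identified. The proof weights the record so that one species dominates, shows that its hidden abundance does not vanish in the limit, and reads the parameters from finite families of exponentials in time. For persistent communities we obtain a strongly consistent estimator that uses only read counts.
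\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

One of the main purposes of collecting a microbiome time series is to learn which taxa affect which. The standard model for this is the Lotka--Volterra (LV) system \cite{Stein2013}, and multiplicative environmental noise is needed to reproduce the observed fluctuations \cite{Grilli2020}. The model is written in absolute abundances, whereas sequencing returns proportions. The total biomass, which multiplies every interaction term, is missing from the data.

Several responses to this difficulty are in use. One can measure the biomass separately, since fitting proportions as if they were abundances can give a wrong network \cite{Cao2017}. One can treat the biomass as nearly constant \cite{FisherMehta2014}, replace the model by one that is closed on the simplex \cite{Joseph2020}, or estimate biomass and parameters in alternation \cite{Li2019}. The closest theoretical result is that of Remien, Eckwright and Ridenhour \cite{Remien2021}. Their structural analysis of the deterministic equations, with exactly observed trajectories, shows that proportions leave the scale of the interactions undetermined but carry information on their relative strengths. For the stochastic model, estimation from an observed state is studied in \cite{Xu2020}, and \cite{Metriplectic} recovers the interaction matrix from the derivative at lag zero of the covariance of the absolute log-abundances.

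Real records have two further defects. Samples are far apart, which already for linear diffusions allows different drifts to produce the same data \cite{Phillips1973}. They are also noisy, with errors that are not Gaussian and that favour some taxa systematically \cite{McLaren2019}. Capit\'an, Meg\'ias and Sard\'on \cite{CMS} fit the stochastic LV model to such records by a latent-state likelihood. They prove identifiability under measurement noise for the linearised dynamics of one species, and they ask whether it holds for the nonlinear model, and for which sampling designs. Since their data are relative abundances, they also refrain from interpreting the fitted couplings as ecological interactions. The question behind both points is whether a sparse, noisy record of proportions determines the interactions at all. We show that it does.

\subsection*{Main results}
Throughout, the interaction matrix is self-limiting and the errors in the log-ratios are independent draws from an arbitrary unknown law. A community is \emph{neutral} if each species has the same per-capita effect on all species, itself included.

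\begin{enumerate}[label=(\roman*), leftmargin=2.2em]
\item \emph{Neutrality is the only obstruction} (Theorem~\ref{thm:main}). For $S\ge3$ species with independent environmental noises, the law of the record determines the growth rates, the noise intensities and all ratios $A_{ij}/|A_{jj}|$ of interaction coefficients if and only if the community is not neutral. These are all the parameters that do not depend on units. The statement is global, it holds for every unbounded sampling design with bounded gaps, and it does not assume stationarity. For $S=2$ one matrix is left undecided. This answers the question of \cite{CMS} for communities, using less data than was assumed there.

\item \emph{Interactions can be told from a shared environment} (Theorem~\ref{thm:corr}). If the environmental noises are correlated, an explicit condition ensures that their whole covariance matrix is identified as well. This includes a noise common to all species, which cancels from the equations for the log-ratios.

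\item \emph{Read counts suffice} (Theorem~\ref{thm:counts}). For a persistent community covered by (i) or (ii), a minimum-distance estimator computed from one stationary series of counts, with days missing at random, converges almost surely to the parameters and to the error law.
\end{enumerate}

Several ingredients are borrowed. Cancelling an unknown error law by cross-multiplying characteristic functions, and then continuing analytically, is an idea from deconvolution \cite{GLL2022}. The identifiability theorem of that paper needs tails lighter than Gaussian, which log-ratios do not have. The weighted sums of Section~\ref{sec:reduction} are in the spirit of Patterson's construction of conformal measures \cite{Patterson1976}. The moments of exponential functionals of Brownian motion and Dufresne's identity are classical \cite{Dufresne1990,Yor2001}. The new steps are the reduction of the hidden community to a single species of non-vanishing abundance (Theorem~\ref{thm:reduction}), and the recovery of the parameters from that species when its initial law is unknown (Propositions~\ref{prop:column} and~\ref{prop:psi}).

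Section~\ref{sec:models} defines the model. Section~\ref{sec:reduction} carries out the reduction and Section~\ref{sec:one} solves the reduced problem. Section~\ref{sec:ident} proves the identifiability theorems, Section~\ref{sec:counts} treats read counts, and Sections~\ref{sec:discussion} and~\ref{sec:concl} discuss what has and has not been shown.

\section{The models}
\label{sec:models}

\subsection*{The community.} The log-abundances $\zeta=\log X$ of $S\ge2$ species satisfy
\begin{equation}
  \dd\zeta=(c+Ae^{\zeta})\,\dd t+\dd B ,
  \label{eq:glv}
\end{equation}
where $B$ is a Brownian motion with positive definite covariance $\Sigma$. Exponentials, logarithms and products of vectors are taken componentwise. The growth rates are $r_i=c_i+\Sigma_{ii}/2$, and the model of \cite{CMS} is the case of diagonal $\Sigma$. We call $A$ \emph{self-limiting} if there are $w\in(0,\infty)^S$ and $\epsilon>0$ such that
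\begin{equation}
  \sum_i w_ix_i(Ax)_i\le-\epsilon\,(w\cdot x)^2\qquad\text{for all }x\in[0,\infty)^S .
  \label{eq:selflim}
\end{equation}
This implies $A_{jj}<0$. It holds for every competitive matrix ($A_{ij}\le0$, $A_{jj}<0$), and whenever $\mathrm{diag}(w)A$ has negative definite symmetric part, so predation and mutualism are allowed. We put
\[
  \xi(t)=ct+B(t),\qquad \psi(u)=c\cdot u+\tfrac12u\cdot\Sigma u ,
\]
so that $\E e^{u\cdot\xi(t)}=e^{t\psi(u)}$. Knowing $\psi$ is the same as knowing $c$ and $\Sigma$.

\subsection*{The measurements.} Let $\one=(1,\dots,1)$, let $H=\one^\perp$, and let $L$ be the orthogonal projection onto $H$. The vector $L\zeta$ of centred log-ratios carries the same information as the proportions $X_i/\sum_lX_l$. We fix sampling times $0=t_0<t_1<\cdots$ with $t_k\to\infty$ and $t_{k+1}-t_k\le h$ for some $h<\infty$.

\begin{definition}[Compositional model]
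\label{def:model}
A \emph{model} $\M$ consists of parameters $\theta=(c,A,\Sigma)$ with $A$ self-limiting, a law for $X(0)$ on $(0,\infty)^S$, and a probability law $Q$ on $H$. We require that, for some $\delta>0$,
\begin{equation}
  \E X_i(0)^p<\infty\qquad\text{for all $i$ and all }p>-\delta .
  \label{eq:initial}
\end{equation}
The \emph{record} is the sequence
\[
  Y_k=L\zeta(t_k)+\varepsilon_k,\qquad k\ge0,
\]
where the $\varepsilon_k$ have law $Q$ and are independent of one another and of $\zeta$. Two models are \emph{equivalent} if their records have the same law.
\end{definition}

Nothing is assumed about $Q$. Condition \eqref{eq:initial} holds for deterministic and lognormal initial states, and for the stationary law of a persistent community (Section~\ref{sec:counts}). Noisy absolute log-abundances, as in \cite{CMS}, yield such a record on applying $L$. A prime will always mark objects belonging to a second model $\M'$.

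If $D$ is a positive diagonal matrix, then $D^{-1}X$ is an LV diffusion with matrix $AD$, and the resulting shift of $L\zeta$ can be absorbed into $Q$. The most one can hope to prove about equivalent models is therefore that they \emph{agree up to units}:
\[
  c'=c,\qquad\Sigma'=\Sigma,\qquad A'=AD\quad\text{for a positive diagonal }D .
\]
The last condition says that the normalised columns $\alpha^j$ defined next are the same in both models.

\begin{definition}[Types of species]
\label{def:types}
With $e_j$ the $j$th coordinate vector, let
\[
  \alpha^j=\frac{Ae_j}{A_{jj}},\qquad\beta^j=\frac{2\Sigma e_j}{\Sigma_{jj}}-\alpha^j .
\]
Species $j$ is \emph{neutral} if $\alpha^j=\one$, \emph{balanced} if $\beta^j=\one$, and \emph{regular} if it is neither. It is \emph{accessible} if $(\Sigma^{-1}\one)_i>0$ for some $i\ne j$. The community is \emph{neutral} if all its species are.
\end{definition}

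Both vectors have $j$th entry $1$, so $j$ is regular exactly when both define non-zero linear forms on $H$. If $\Sigma$ is diagonal, every species is accessible, and $j$ is balanced when $A_{ij}=|A_{jj}|$ for all $i\ne j$.

We shall need the increments of $\zeta$ even when some species are absent. For $x\in[0,\infty)^S$, let $\Delta$ be, under $\PP_x$, the solution of
\[
  \Delta(t)=\xi(t)+A\int_0^tX(r)\,\dd r,\qquad X(t)=xe^{\Delta(t)} .
\]
For positive $x$ this is $\zeta(t)-\zeta(0)$. The following routine bounds are proved in Appendix~\ref{app:bounds}.

\begin{lemma}[Moment bounds]
\label{lem:bounds}
The process $\Delta$ does not explode. With $V(x)=1+w\cdot x$:
\begin{enumerate}[label=(\alph*)]
\item For each $p\ge0$, $\E_xV(X(t))^p$ is bounded uniformly in $x$ and $t\ge h$, and locally uniformly in $\theta$.
\item For all $a,T>0$ there are $C,q$ such that $\E_xe^{a|\Delta(t)|}\le CV(x)^q$ for all $x$ and all $t\le T$.
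\item The law of the path $\Delta$ is weakly continuous in $(x,\theta)$, and $\Delta(t)$ has full support for $t>0$.
\end{enumerate}
\end{lemma}

\section{Reduction to one dominant species}
\label{sec:reduction}

In this section and the next, $\M$ and $\M'$ are equivalent and $j$ is a species accessible in $\M$. By discarding samples we may assume that all gaps $t_{k+1}-t_k$ lie in $[h,2h]$.

The plan is to look at records in which species $j$ has come to dominate. The difficulty is that $j$ might dominate a community whose total biomass is almost zero. Such a community has no visible interactions, and the biomass cannot be conditioned on. We construct weights on the record for which this does not happen.

\subsection{Weighting the record}

Define the \emph{lead} of species $j$ by $d(z)=\min_{i\ne j}(z_j-z_i)$. It satisfies
\[
  d(Lz)=d(z),\qquad d(z+y)\ge d(z)+d(y),\qquad|d(z+y)-d(z)|\le2|y| .
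\]
There is $s\in H$ such that $v=\nabla\psi(s)=c+\Sigma s$ has
\begin{equation}
  v_j>0,\qquad d(v)>0 .
  \label{eq:velocity}
\end{equation}
Indeed, let $y=\Sigma^{-1}\one$, so that $y\cdot\one>0$ and $y_i>0$ for some $i\neq j$. Start from $\one$, lower all coordinates other than the $j$th slightly, and then lower the $i$th until the resulting vector $v^0$ is orthogonal to $y$. A large multiple of $\Sigma^{-1}v^0$ is a suitable $s$. Since $v_j>0$, we can also fix $\eta\in(0,\delta/2)$ such that
\begin{equation}
  \tilde s=s-\eta e_j\qquad\text{satisfies}\qquad\psi(\tilde s)<\psi(s).
  \label{eq:stilde}
\end{equation}

To handle irregular sampling, we add the sequence of future gaps to the state. It is an element $g=(g_1,g_2,\dots)$ of the compact space $G=[h,2h]^{\mathbb N}$. Write $g^+=(g_2,g_3,\dots)$, and let $g^k$ be the sequence of gaps following $t_k$. With $x=e^z$, define positive kernels on $\R^S\times G$ by
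\[
  T_uf(z,g)=e^{-g_1\psi(s)}\,\E_x\bigl[e^{u\cdot\Delta(g_1)}f(z+\Delta(g_1),g^+)\bigr],\qquad u\in\{s,\tilde s\}.
\]
We regard $V$ and $x_j$ as functions of $z$. By Lemma~\ref{lem:bounds} and the Cauchy--Schwarz and Markov inequalities, there is one exponent $q>0$ such that, for all $p,K\ge0$,
\begin{equation}
  T_uV^p\le C_pV^q,\qquad
  \E_x\bigl[e^{u\cdot\Delta(g_1)};\,|\Delta(g_1)|>K\bigr]\le Ce^{-K}V(x)^q .
  \label{eq:Tbounds}
\end{equation}
For a positive integer $R$, let $\chi_R(z)=\PP(d(z+\varepsilon_0)\ge R)$ be the probability that the measured lead is at least $R$. With $\omega(K)=\PP(2|\varepsilon_0|>K)$, which tends to zero as $K\to\infty$,
\begin{equation}
  \chi_R\le\omega(K)\ \text{ on }\{d<R-K\},\qquad
  \chi_R\ge1-\omega(K)\ \text{ on }\{d\ge R+K\}.
  \label{eq:chi}
\end{equation}
For $k\ge1$ define a measure $\mu_k$, depending on $R$, by
\begin{equation}
  \mu_k(f)=\E\Bigl[e^{s\cdot(\zeta(t_k)-\zeta(0))-t_k\psi(s)}\,W_k\,f(\zeta(t_k),g^k)\Bigr],\qquad
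  W_k=\prod_{0<l<k}\ind_{\{d(Y_l)\ge R\}} .
  \label{eq:mu}
\end{equation}
Then $\mu_1$ does not depend on $R$, and $\mu_{k+1}(f)=\mu_k(\chi_RT_sf)$ by the Markov property. Moreover
\begin{equation}
  T_s(x_j^{-\eta}f)=x_j^{-\eta}\,T_{\tilde s}f ,
  \label{eq:conj}
\end{equation}
so \eqref{eq:initial} and \eqref{eq:Tbounds} show that $\mu_k(V^p)$ and $\mu_k(x_j^{-\eta}V^p)$ are finite for all $k$ and $p$.

\begin{lemma}[Subinvariant measures]
\label{lem:sub}
Let $u\in\{s,\tilde s\}$ and $\gamma>0$. Let $m_R$ be probability measures and $\mu$ a finite measure, each integrating all powers of $V$. Suppose that, along a sequence $R\to\infty$,
\[
  \gamma\,m_R(f)\le R^{-1}\mu(f)+m_R(\chi_RT_uf)\qquad\text{for all }f\ge0 .
\]
Then $\sup_Rm_R(V^p)<\infty$ for every $p$, $\;m_R(d<R/2)\to0$, and $\liminf m_R(\chi_R)>0$.
\end{lemma}

\begin{proof}
Taking $f=V^p$ with $p>q$ gives $\gamma m_R(V^p)\le\mu(V^p)+C_pm_R(V^p)^{q/p}$, which bounds $m_R(V^p)$. Next take $f=\ind_{\{d<R/2\}}$. If $d(z)<3R/4$, then $\chi_R(z)\le\omega(R/4)$. Otherwise $d(z+\Delta)<R/2$ forces $|\Delta|>R/8$. Hence $\chi_RT_uf\le C(\omega(R/4)+e^{-R/8})V^q$, and the second claim follows. Finally, $f=1$ gives $\gamma\le o(1)+C_0\,m_R(\chi_R)^{1/2}m_R(V^{2q})^{1/2}$.
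\end{proof}

\begin{proposition}[The dominant species does not vanish]
\label{prop:nonvanish}
There are probability measures $m_R$, each a finite positive combination of the $\mu_k$, that satisfy the conclusions of Lemma~\ref{lem:sub} and have the following property. Along a subsequence, the law of $(x,g)$ under $m_R$ converges on $[0,\infty)^S\times G$, and in the limit $x_i=0$ almost surely for $i\ne j$, while $x_j>0$ with positive probability.
\end{proposition}

\begin{proof}
The idea is to assume that the biomass vanishes and to compute the growth rate of the total mass in two ways.

\emph{Step 1: the growth rate.} Let $\lambda_R=\limsup_k\mu_k(1)^{1/k}$. By \eqref{eq:Tbounds}, $\lambda_R\le C_q$. For a lower bound, fix $K$ with $\omega(K)\le\frac12$ and an open ball $O$ of vectors with negative coordinates and positive lead. The set $U_R=\{z:\max_iz_i\le0,\ d(z)\ge R+K\}$ satisfies $U_R+O\subset U_R$. By Lemma~\ref{lem:bounds}(c), $\PP_x(\Delta(t)\in O)$ is positive and lower semicontinuous on $[0,1]^S\times[h,2h]$, hence bounded below. Thus $\chi_RT_s\ind_{U_R}\ge\gamma_0\ind_{U_R}$ with $\gamma_0>0$ independent of $R$. Since $\mu_1(\ind_{U_R})>0$, we get $\lambda_R\ge\gamma_0$.

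\emph{Step 2: the measures.} Put $\lambda_R^\pm=\lambda_Re^{\pm1/R}$ and choose $k_1$ with $\sum_{k\le k_1}(\lambda_R^-)^{-k}\mu_k(1)\ge R$. Let $a_k=(\lambda_R^-)^{-k}$ for $k\le k_1$ and $a_k=a_{k_1}(\lambda_R^+)^{k_1-k}$ for $k>k_1$. Then
\[
  \lambda_R^-a_{k+1}\le a_k\le\lambda_R^+a_{k+1},\qquad\sum_ka_k\mu_k(1)<\infty .
\]
Choose $k_2\ge k_1$ such that the terms with $k\le k_2$ make up at least half of this sum, and let $m_R$ be $\sum_{k\le k_2}a_k\mu_k$ normalised to mass one. The recursion for $\mu_k$ gives, for $f\ge0$ and $n\ge1$,
\begin{align}
  \lambda_R^-\,m_R(f)&\le R^{-1}\mu_1(f)+m_R(\chi_RT_sf),\label{eq:sub}\\
  m_R\bigl((\chi_RT_s)^n1\bigr)&\le2(\lambda_R^+)^n .\label{eq:super}
\end{align}
So Lemma~\ref{lem:sub} applies. Pass to a subsequence along which $\lambda_R\to\lambda$, $m_R(\chi_R)\ge\gamma_1>0$, and the law of $(x,g)$ converges. As $x_i\le e^{-d(z)}x_j$, the limit has $x_i=0$ for $i\ne j$. Suppose, for a contradiction, that it also has $x_j=0$ almost surely.

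\emph{Step 3: then $\lambda\ge1$.} Fix $K_0$ with $\omega(K_0)\le\gamma_1/2$. By \eqref{eq:chi}, $m_R(\chi_R\ind_{\{d\ge R-K_0\}})\ge\gamma_1/2$. Let $K>0$ and $\tau_l=g_1+\dots+g_l$. On $\{d\ge R-K_0\}$, again by \eqref{eq:chi},
\[
  (\chi_RT_s)^n1\ge(1-\omega(K))^{n-1}\chi_R\,F_n ,
\]
where
\[
  F_n(x,g)=\E_x\bigl[e^{s\cdot\Delta(\tau_n)-\tau_n\psi(s)};\ d(\Delta(\tau_l))>K+K_0\text{ for }0<l<n\bigr].
\]
At $x=0$ we have $\Delta=\xi$, and the exponential factor changes its drift to $v$. Hence, for all $n$ and $g$,
\[
  F_n(0,g)\ge p_K:=\PP\bigl(d(vt+B(t))>K+K_0\text{ for all }t\ge h\bigr),
\]
and $p_K>0$ because $d(v)>0$. The function $F_n$ is lower semicontinuous and $G$ is compact, so $F_n\ge p_K/2$ whenever $|x|$ is small enough. Letting $R\to\infty$ in \eqref{eq:super}, with $n$ fixed, gives
\[
  2\lambda^n\ge\tfrac14\gamma_1p_K(1-\omega(K))^{n-1}.
\]
Taking $n$th roots, then $n\to\infty$, and then $K\to\infty$, we find $\lambda\ge1$.

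\emph{Step 4: but also $\lambda<1$.} Since $x_j\to0$ in probability, $m_R(x_j^{-\eta})\to\infty$. Let $\tilde m_R$ be the probability measure proportional to $x_j^{-\eta}m_R$. By \eqref{eq:sub} and \eqref{eq:conj}, for large $R$,
\begin{equation}
  \lambda_R^-\,\tilde m_R(f)\le R^{-1}\mu_1(x_j^{-\eta}f)+\tilde m_R(\chi_RT_{\tilde s}f).
  \label{eq:subtilde}
\end{equation}
By Lemma~\ref{lem:sub}, under $\tilde m_R$ the moments of $V$ are bounded and the lead tends to infinity. Also $\tilde m_R(x_j>a)\le a^{-\eta}/m_R(x_j^{-\eta})\to0$ for every $a>0$. Hence $x\to0$ in probability under $\tilde m_R$. The function $T_{\tilde s}1$ is continuous in $(x,g)\in[0,\infty)^S\times G$, is at most $C_0V^q$, and equals $e^{g_1(\psi(\tilde s)-\psi(s))}$ at $x=0$. Taking $f=1$ in \eqref{eq:subtilde} and using \eqref{eq:stilde}, we obtain $\lambda\le e^{h(\psi(\tilde s)-\psi(s))}<1$. This contradicts Step~3.
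\end{proof}

\subsection{Transfer to the second model}

The weight in \eqref{eq:mu} involves true log-ratios, so it is not a function of the record. It can nevertheless be used in both models at once. For a scalar $x\ge0$, we say that a model is \emph{started on the axis at $x$} if $X(0)=xe_j/|A_{jj}|$, with the coefficient $A_{jj}$ of that model.

\begin{theorem}[Reduction to one species]
\label{thm:reduction}
There are times $0=\tau_0<\tau_1<\cdots$ with gaps in $[h,2h]$, and probability laws $\nu\ne\delta_0$ and $\nu'$ on $[0,\infty)$ with finite moments of all orders, such that the sequence
\begin{equation}
  \bigl(L\Delta(\tau_k)+\varepsilon_k-\varepsilon_0\bigr)_{k\ge1}
  \label{eq:increments}
\end{equation}
has the same law in $\M$ started on the axis with law $\nu$ as in $\M'$ started on the axis with law $\nu'$.
\end{theorem}

\begin{proof}
Fix $R$, with the weights $a_k$ of Step~2. For bounded measurable $F$ and $u\in H+\mathrm iH$, let
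\[
  \Psi_F(u)=\sum_{k\le k_2}a_ke^{-t_k\psi(s)}\,\E\Bigl[e^{u\cdot(\zeta(t_k)-\zeta(0))}\,W_k\,F(g^k,Y_{k+1},Y_{k+2},\dots)\Bigr].
\]
Define $\Psi'_F$ by taking the expectations in $\M'$, with the same numerical coefficients. Both functions are entire, by Lemma~\ref{lem:bounds}(b) and \eqref{eq:initial}. The $k$th term involves neither $\varepsilon_0$ nor $\varepsilon_k$. For real $u\in H$, replacing $\zeta(t_k)-\zeta(0)$ by $Y_k-Y_0$ in $\Psi_F(\mathrm iu)$ therefore multiplies it by $|\widehat Q(u)|^2$, where $\widehat Q$ is the characteristic function of $Q$. The result depends only on the law of the record, so
\[
  |\widehat Q(u)|^2\,\Psi_F(\mathrm iu)=|\widehat Q'(u)|^2\,\Psi'_F(\mathrm iu).
\]
Characteristic functions do not vanish near $0$. Thus $\Psi_F\Psi'_1=\Psi'_F\Psi_1$ at small imaginary arguments, and hence everywhere. At $u=s$ we get $\Psi_F(s)/\Psi_1(s)=\Psi'_F(s)/\Psi'_1(s)$.

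Let $m_R'$ be defined from $\M'$ as $m_R$ was from $\M$, with the same $s$ and the same numerical coefficients. Start the two models from $m_R$ and $m'_R$, and let $Y_1,Y_2,\dots$ now denote measurements at times $g_1,g_1+g_2,\dots$. By the Markov property, the last identity says that $(g,Y_1,Y_2,\dots)$ has the same law in both.

In $\M$ the initial lead tends to infinity in probability as $R\to\infty$, and $\Delta(g_1)$ and $\varepsilon_1$ are tight. So $d(Y_1)\to\infty$ in probability. The same then holds in $\M'$, and since $\varepsilon'_1$ has a fixed law, $d(\zeta'(g_1))\to\infty$ as well. By Lemma~\ref{lem:bounds}(a), the moments of $X(g_1)$ and $X'(g_1)$ are bounded in $R$. Along a further subsequence, the laws of $(X(g_1),g^+)$ and $(X'(g_1),g^+)$ therefore converge to limits with finite moments, in which only species $j$ can be present. The first limit is the image, after one step, of the limit in Proposition~\ref{prop:nonvanish}, so it gives positive mass to $\{x_j>0\}$.

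The conditional law of $(Y_{k+1}-Y_1)_{k\ge1}$ given $(X(g_1),g^+)$ is weakly continuous in that pair, by Lemma~\ref{lem:bounds}(c). Hence the joint laws of the gaps and these increments agree in the limit too. Now condition on the gaps. For almost every gap sequence, the two conditional initial laws have finite moments and give the same law to the increments. For a set of gap sequences of positive measure, the first is not $\delta_0$. Any sequence with both properties gives the theorem.
\end{proof}

\section{What one dominant species reveals}
\label{sec:one}

We keep the times and laws of Theorem~\ref{thm:reduction}, and write $\alpha=\alpha^j$, $\beta=\beta^j$, $\sigma^2=\Sigma_{jj}$ and $\nu_l=\int x^l\,\nu(\dd x)>0$. From now on $\E_x$ and $\E_\nu$ refer to a start on the axis. There the scaled abundance $N=|A_{jj}|X_j$ is a logistic diffusion, and the equations are solved by
\begin{equation}
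  N(t)=\frac{xe^{\xi_j(t)}}{1+xI(t)},\qquad
  \Delta(t)=\xi(t)-\alpha\log\bigl(1+xI(t)\bigr),\qquad
  I(t)=\int_0^te^{\xi_j(r)}\,\dd r .
  \label{eq:explicit}
\end{equation}

\subsection{Finite families of exponentials}

For $u\in\R^S$ put
\[
  \Phi_u(t,x)=\E_xe^{u\cdot\Delta(t)}=\E\bigl[e^{u\cdot\xi(t)}(1+xI(t))^{-u\cdot\alpha}\bigr].
\]
Since $I(t)$ has all moments, all $x$-derivatives of $\Phi_u$ are continuous on $[0,\infty)^2$, and $\Phi_u$ grows at most polynomially in $x$, uniformly for bounded $t$. Let $\varphi_{u,l}$ be the convolution on $[0,\infty)$ of the $l+1$ functions $t\mapsto e^{t\psi(u+ie_j)}$, $0\le i\le l$. Writing $I(t)^l$ as an integral over ordered times and using independence of increments gives $\E[e^{u\cdot\xi(t)}I(t)^l]=l!\,\varphi_{u,l}(t)$. The Taylor series of $\Phi_u$ at $x=0$ is therefore
\begin{equation}
  \sum_{l\ge0}(n)_l\,\varphi_{u,l}(t)\,x^l,\qquad n=-u\cdot\alpha,\qquad(n)_l=n(n-1)\cdots(n-l+1).
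  \label{eq:taylor}
\end{equation}
It terminates exactly when $n$ is a non-negative integer, and it then equals $\Phi_u$. This is the property from which we shall read $\alpha$.

The function $\varphi_{u,l}$ vanishes to order exactly $l$ at $t=0$. Hence the $\varphi_{u,l}$ are linearly independent, and $\varphi_{u,0},\dots,\varphi_{u,n}$ form a basis of
\[
  \mathcal E_{u,n}=\ker\prod_{l=0}^n\bigl(\partial_t-\psi(u+le_j)\bigr).
\]
We shall use the following consequence of Rolle's theorem, which is what rules out aliasing.
\begin{enumerate}[label=(Z),leftmargin=2.6em]
\item A non-zero real solution of a homogeneous linear differential equation of order $m$, with constant coefficients and real characteristic roots, has at most $m-1$ real zeros.
\end{enumerate}
Finally, since $\Sigma e_j=\frac{\sigma^2}2(\alpha+\beta)$, for $u\cdot\alpha=-1$ and real $n,l,m$ we have
\begin{equation}
  \psi(nu+le_j)-\psi(nu+me_j)=(l-m)\Bigl(c_j+\frac{\sigma^2}2\bigl(l+m-n+n\,u\cdot\beta\bigr)\Bigr).
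  \label{eq:gap}
\end{equation}

For $s,u\in H$, where $s$ is now a free variable, and $0<k<l$, define
\[
  M_{kl}(s,u)=\E_\nu\,e^{s\cdot\Delta(\tau_k)+u\cdot(\Delta(\tau_l)-\Delta(\tau_k))}
  =\E_\nu\bigl[e^{s\cdot\Delta(\tau_k)}\,\Phi_u(\tau_l-\tau_k,N(\tau_k))\bigr].
\]

\begin{lemma}[The errors contribute a constant factor]
\label{lem:factor}
There is $\varkappa(s,u)>0$ such that $M_{kl}(s,u)=\varkappa(s,u)M'_{kl}(s,u)$ for all $0<k<l$. If $u\in H$ and both $n=-u\cdot\alpha$ and $n'=-u\cdot\alpha'$ are non-negative integers, then
\begin{equation}
  \sum_{l=0}^n(n)_l\,\nu_l\,\varphi_{u,l}(t)=\sum_{l=0}^{n'}(n')_l\,\nu'_l\,\varphi'_{u,l}(t)\qquad\text{for all }t\ge0,
  \label{eq:alltimes}
\end{equation}
and in particular
\begin{equation}
  \psi(u)+n\nu_1=\psi'(u)+n'\nu'_1 .
  \label{eq:slope}
\end{equation}
\end{lemma}

\begin{proof}
The functions $M_{kl}$ extend to entire functions of $(s,u)$. The product
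\[
  M_{kl}(\mathrm is,\mathrm iu)\,\widehat Q(-s)\,\widehat Q(s-u)\,\widehat Q(u)
\]
is determined by the law of \eqref{eq:increments}, and its last three factors do not depend on $(k,l)$. As in the proof of Theorem~\ref{thm:reduction}, it follows that $M_{kl}M'_{12}=M'_{kl}M_{12}$ identically. Take $\varkappa=M_{12}/M'_{12}$.

At $t=\tau_l$, $l\ge2$, the two sides of \eqref{eq:alltimes} are $M_{1l}(u,u)$ and $M'_{1l}(u,u)$. They are thus proportional at infinitely many times, and by (Z) at all times. Both equal $1$ at $t=0$, so they are equal. Differentiating at $t=0$ gives \eqref{eq:slope}.
\end{proof}

\subsection{The past separates the values of the hidden abundance}

The quantities $M_{kl}$ average over $N(\tau_k)$, whose law is unknown. The next lemma undoes this average.

\begin{lemma}[Separation]
\label{lem:flat}
Let $j$ be regular in $\M$. Let $\rho_k$, for $k$ in an infinite set of positive integers, be smooth functions on $[0,\infty)$ with $|\rho_k(x)|\le C(1+x)^K$, where $K$ is an integer. Assume that they converge to $\rho$ locally uniformly, with all derivatives. If
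\begin{equation}
  \E_\nu\bigl[e^{s\cdot\Delta(\tau_k)}\rho_k(N(\tau_k))\bigr]=0\qquad\text{for all these $k$ and all }s\in H,
  \label{eq:orth}
\end{equation}
then the Taylor series of $\rho$ at $0$ is zero.
\end{lemma}

\begin{proof}
The affine hyperplane $\{s\in H:s\cdot\alpha=-1\}$ spans $H$, so it contains a point $s$ with $b=s\cdot\beta\ne0$. We apply \eqref{eq:orth} to $ns$ for large $n$, and write $\psi_l=\psi(ns+le_j)$. Depending on the sign of $b$, the weight drives $N$ to zero or to a Gamma law.

\emph{Case $b<0$.} Let $a_{k,m}$ be the coefficient of $x^m$ in the Taylor series of $\rho_k$. We show by induction on $m\ge0$ that $a_{k,m}=O(e^{-\Lambda\tau_k})$ for every $\Lambda$. Let $K_m=\max(K,m+1)$ and let $n\ge K_m$ be an integer. For $0\le l\le n$, since $N=xe^{\Delta_j}$, formula \eqref{eq:taylor} gives
\[
  f_l(t):=\E_\nu\bigl[e^{ns\cdot\Delta(t)}N(t)^l\bigr]=\sum_{i=0}^{n-l}(n-l)_i\,\nu_{l+i}\,\varphi_{ns+le_j,i}(t).
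\]
All terms are non-negative, so
\[
  \nu_l\,e^{t\psi_l}\le f_l(t)\le C_n(1+t)^n\exp\Bigl(t\max_{l\le i\le n}\psi_i\Bigr).
\]
Uniformly in $k$ we have $|\rho_k(x)-\sum_{l\le m}a_{k,l}x^l|\le C(x^{m+1}+x^{K_m})$ on $[0,\infty)$. Hence \eqref{eq:orth} yields
\[
  |a_{k,m}|\le\sum_{l<m}|a_{k,l}|\,\frac{f_l(\tau_k)}{f_m(\tau_k)}+C\,\frac{f_{m+1}(\tau_k)+f_{K_m}(\tau_k)}{f_m(\tau_k)} .
\]
For fixed $n$ the ratios grow at most exponentially, so by the induction hypothesis the sum decays faster than any exponential. By \eqref{eq:gap}, for large $n$ and $m<i\le n$,
\[
  \psi_i-\psi_m\le c_j+\tfrac{\sigma^2}2(m+nb),
\]
which is less than $-\Lambda$ if $n$ is large enough. The last term is then $O(e^{-\Lambda\tau_k})$. This completes the induction, and $a_{k,m}\to0$ for every $m$.

\emph{Case $b>0$.} Let $n\ge K$ be real, positive, and so large that $\kappa=2c_j/\sigma^2+nb>0$. Then $\psi_n-\psi_0=n\sigma^2\kappa/2>0$. Since $(s+e_j)\cdot\alpha=0$, for $x>0$ we have
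\[
  e^{ns\cdot\Delta(t)}=e^{n(s+e_j)\cdot\xi(t)}\,\bigl(x/N(t)\bigr)^n .
\]
The density $e^{n(s+e_j)\cdot\xi(t)-t\psi_n}$ turns $\xi_j$ into a Brownian motion $\tilde\xi$ with variance $\sigma^2$ and drift $\sigma^2(n+\kappa)/2$. Reversing time in \eqref{eq:explicit}, we see that $1/N(t)$ then has the law of
\[
  J_t=x^{-1}e^{-\tilde\xi(t)}+\int_0^te^{-\tilde\xi(r)}\,\dd r .
\]
After division by $e^{\tau_k\psi_n}$, equation \eqref{eq:orth} becomes
\begin{equation}
  \nu(\{0\})\,\rho_k(0)\,e^{\tau_k(\psi_0-\psi_n)}+\int_{(0,\infty)}x^n\,\E\bigl[J_{\tau_k}^n\,\rho_k(1/J_{\tau_k})\bigr]\,\nu(\dd x)=0 .
  \label{eq:gammacase}
\end{equation}
Let $J=\int_0^\infty e^{-\tilde\xi(r)}\dd r$. By Dufresne's identity \cite{Dufresne1990}, $1/J$ has the Gamma law with shape $n+\kappa$ and rate $2/\sigma^2$, so $\E J^n<\infty$. Also $\E e^{-n\tilde\xi(t)}=e^{t(\psi_0-\psi_n)}\to0$. Thus $J_t\to J$ almost surely and in $L^n$, and $x^n\E(1+J_t)^n\le C(1+x)^n$. Since $|y^n\rho_k(1/y)|\le C(1+y)^n$, we may let $k\to\infty$ in \eqref{eq:gammacase}. As $\nu\neq\delta_0$, this gives $\E[J^n\rho(1/J)]=0$, that is,
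\[
  \int_0^\infty\rho(y)\,y^{\kappa-1}e^{-2y/\sigma^2}\,\dd y=0 .
\]
This holds for all large real $\kappa$. Uniqueness for the Mellin transform gives $\rho=0$.
\end{proof}

\begin{remark}[Why balanced species are special]
The lemma fails for a balanced species. If $c_j>0$ and $\nu$ is the stationary Gamma law, then $\xi_j-2\log(1+xI)$ is a Brownian motion with drift whose past is independent of the current value of $N$. This is the Brownian form of Burke's theorem \cite{OConnellYor2001}. For a balanced species it means that the log-ratios carry no information about $N$. We do not use this fact, and we reach balanced species by another route in Proposition~\ref{prop:exceptional}.
\end{remark}

\subsection{Recovering the parameters}

\begin{proposition}[The effects of the dominant species]
\label{prop:column}
If $j$ is regular in $\M$, then $\alpha'=\alpha$. Moreover, if $u\in H$ and $u\cdot\alpha=-1$, then for every integer $n\ge1$ the lists
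\[
  \bigl(\psi(nu+le_j)\bigr)_{0\le l\le n}\qquad\text{and}\qquad\bigl(\psi'(nu+le_j)\bigr)_{0\le l\le n}
\]
are permutations of each other.
\end{proposition}

\begin{proof}
Let $u\in H$ be such that $n=-u\cdot\alpha'$ is a non-negative integer. Then $\Phi'_u(\cdot,x)\in\mathcal E'_{u,n}$ for every $x$. We claim that
\begin{equation}
  (-u\cdot\alpha)_l\;\varphi_{u,l}\in\mathcal E'_{u,n}\qquad\text{for all }l\ge0 .
  \label{eq:inclusion}
\end{equation}
Fix $l$, call the function on the left $f$, and put $m=n+l+2$. Along a subsequence of $k$, the differences $\tau_{k+i}-\tau_k$ converge to distinct times $\bar\tau_i$, $1\le i\le m$. Let $p\in\R^m$ be such that the functional $\sum_ip_i\delta_{\bar\tau_i}$ vanishes on $\mathcal E'_{u,n}$. By (Z), evaluation at any $m$ distinct times is injective on this space. The annihilator of its image therefore has constant dimension and depends continuously on the times. So there are $p_k\to p$ such that $\sum_ip_{k,i}\delta_{\tau_{k+i}-\tau_k}$ vanishes on $\mathcal E'_{u,n}$. Put
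\[
  \rho_k(x)=\sum_ip_{k,i}\,\Phi_u(\tau_{k+i}-\tau_k,x).
\]
The same combination of the $\Phi'_u$ is identically zero. By Lemma~\ref{lem:factor}, for every $s\in H$,
\[
  \E_\nu\bigl[e^{s\cdot\Delta(\tau_k)}\rho_k(N(\tau_k))\bigr]
  =\sum_ip_{k,i}M_{k,k+i}(s,u)=\varkappa(s,u)\sum_ip_{k,i}M'_{k,k+i}(s,u)=0 .
\]
Lemma~\ref{lem:flat} and \eqref{eq:taylor} now give $\sum_ip_if(\bar\tau_i)=0$. As this holds for every such $p$, the function $f$ agrees with some element of $\mathcal E'_{u,n}$ at the $m$ times $\bar\tau_i$. Their difference solves an equation as in (Z) of order $(l+1)+(n+1)=m$, so it vanishes. This proves \eqref{eq:inclusion}.

The space $\mathcal E'_{u,n}$ has dimension $n+1$ and the $\varphi_{u,l}$ are independent. Hence $(-u\cdot\alpha)_{n+1}=0$, that is, $-u\cdot\alpha\in\{0,\dots,n\}$. For $n=0$ this says that the kernel of $\alpha'$ in $H$ is contained in that of $\alpha$. Since $\alpha$ is non-zero on $H$, so is $\alpha'$, and $L\alpha=aL\alpha'$ with $a\ne0$. For $n=1$ it says that $a=1$. As $\alpha_j=\alpha'_j=1$, we conclude that $\alpha=\alpha'$.

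Finally let $u\cdot\alpha=-1$. Applying \eqref{eq:inclusion} to $nu$ gives $\mathcal E_{nu,n}\subset\mathcal E'_{nu,n}$. These spaces have equal dimension, so they coincide, and their characteristic roots agree with multiplicities.
\end{proof}

The lists are unordered, and the remaining task is to match their entries.

\begin{proposition}[Growth rates and environmental noise]
\label{prop:psi}
Let $j$ be regular in $\M$. Suppose that either $\Sigma$ and $\Sigma'$ are both diagonal, or $\one$, $Ae_j$ and $\Sigma e_j$ are linearly independent. Then $\psi'=\psi$.
\end{proposition}

In other words, one dominant species reveals the growth rates and the noise of the whole community.

\begin{proof}
We know that $\alpha'=\alpha$. We first show that the set
\[
  \mathcal U=\{u\in H:\ u\cdot\alpha=-1,\ (u\cdot\beta)(u\cdot\beta')>0\}
\]
is not empty. In the diagonal case $\beta'=2e_j-\alpha=\beta$, and this follows from regularity. In the other case $\alpha$ and $\beta$ are independent forms on $H$, so there is $u\in H$ with $u\cdot\alpha=-1$ and $u\cdot\beta>0$. Applying \eqref{eq:slope} to $u$ and to $2u$ eliminates $\nu_1$ and $\nu_1'$:
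\[
  u\cdot\Sigma u=\psi(2u)-2\psi(u)=\psi'(2u)-2\psi'(u)=u\cdot\Sigma'u .
\]
By convexity, the largest entry of each list in Proposition~\ref{prop:column} is at $l=0$ or $l=n$. By \eqref{eq:gap}, for the first list this entry divided by $n^2$ tends to $\frac12u\cdot\Sigma u+\frac{\sigma^2}2\max(u\cdot\beta,0)$, and likewise for the second. The two limits are equal, so $u\cdot\beta'>0$ and $u\in\mathcal U$.

Now let $u\in\mathcal U$ and let $n$ be large. By \eqref{eq:gap}, the three largest entries of either list, in decreasing order, are those with $l=0,1,2$ if $u\cdot\beta<0$, and those with $l=n,n-1,n-2$ if $u\cdot\beta>0$. So the quadratic polynomial $l\mapsto(\psi-\psi')(nu+le_j)$ has three roots and vanishes. As this holds for all large $n$, $\psi-\psi'$ vanishes on the plane spanned by $u$ and $e_j$. The set $\mathcal U$ is relatively open in $\{u\in H:u\cdot\alpha=-1\}$, and $\R^S=H\oplus\R e_j$. The union of these planes therefore has interior points, and $\psi=\psi'$.
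\end{proof}

\begin{proposition}[Species that need not be regular]
\label{prop:exceptional}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $j$ is neutral in both models, then $\psi=\psi'$ on $H$.
\item If $\psi=\psi'$ on $H$ and $j$ is not neutral in $\M$, then $j$ is not neutral in $\M'$.
\item If, in the situation of (ii), $\alpha'=\alpha$ and $\Sigma'=\Sigma$, then $c'=c$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is \eqref{eq:slope} with $n=n'=0$. For the other parts, take $u\in H$ with $u\cdot\alpha=-1$. If $j$ were neutral in $\M'$, then \eqref{eq:slope} with $n=1$ and $n'=0$ would give $\nu_1=0$, contrary to $\nu\ne\delta_0$. This proves (ii). For (iii), apply $\partial_t-\psi(u)$ to \eqref{eq:alltimes} with $n=n'=1$. The result is $\nu_1e^{t\psi(u+e_j)}=\nu_1'e^{t\psi'(u+e_j)}$, so $\psi(u+e_j)=\psi'(u+e_j)$. The linear form $\psi-\psi'$ thus vanishes on $H$ and at a point outside $H$, and hence is zero.
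\end{proof}

\section{Identifiability from relative abundances}
\label{sec:ident}

We now let $j$ vary. Equivalence is symmetric, so each result of Section~\ref{sec:one} can also be used with the two models exchanged, for any species accessible in $\M'$.

\begin{lemma}[Completing the matrix]
\label{lem:complete}
If $\M$ and $\M'$ are equivalent, $\psi=\psi'$, and every species is accessible, then the two models agree up to units.
\end{lemma}

\begin{proof}
Fix $j$. If it is regular in either model, Proposition~\ref{prop:column} shows that $\alpha^j$ is the same in both. Otherwise it is neutral or balanced in each. By Proposition~\ref{prop:exceptional}(ii), it is neutral in both or in neither. In the first case both columns equal $\one$, and in the second both equal $2\Sigma e_j/\Sigma_{jj}-\one$.
\end{proof}

\begin{theorem}[Neutrality is the only obstruction]
\label{thm:main}
Fix any sampling times tending to infinity with bounded gaps, and let $\M$ be a model with diagonal $\Sigma$. If $S=2$, assume that $A$ is not $\bigl(\begin{smallmatrix}-1&-1\\1&-1\end{smallmatrix}\bigr)$ up to units and the order of the species. The following are equivalent:
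\begin{enumerate}[label=(\roman*)]
\item every model $\M'$ with diagonal $\Sigma'$ whose record has the same law as that of $\M$ satisfies
\[
  r'_i=r_i,\qquad\Sigma'_{ii}=\Sigma_{ii},\qquad\frac{A'_{ij}}{|A'_{jj}|}=\frac{A_{ij}}{|A_{jj}|}\qquad\text{for all }i,j;
\]
\item the community of $\M$ is not neutral, that is, the rows of $A$ are not all equal.
\end{enumerate}
\end{theorem}

In particular, the record determines which interactions are present and the sign of each. The competing model $\M'$ may have any initial law satisfying \eqref{eq:initial} and any error law.

\begin{proof}
If the community is neutral, then $LA=0$ and $L\zeta(t)=L\zeta(0)+L\xi(t)$. Adding a multiple of $\one$ to $c$ does not change the record, so (i) fails.

Assume (ii), and let $\M'$ be as in (i). All species are accessible in both models. If either model has a regular species, Proposition~\ref{prop:psi} gives $\psi=\psi'$, and Lemma~\ref{lem:complete} finishes the proof.

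Suppose that neither has one. Each model has at most one balanced species. Indeed, if $i\neq l$ were both balanced, then $x=e_i/|A_{ii}|+e_l/|A_{ll}|$ would satisfy $(Ax)_i=(Ax)_l=0$, contrary to \eqref{eq:selflim}. So $\M$ has exactly one balanced species $j$, and all the others are neutral. For $S=2$ this is the excluded matrix, so $S\ge3$, and some species is neutral in both models. By Proposition~\ref{prop:exceptional}(i), $\psi=\psi'$ on $H$. Evaluating the quadratic parts at $e_i-e_l$ gives $\Sigma_{ii}+\Sigma_{ll}=\Sigma'_{ii}+\Sigma'_{ll}$ for all $i\ne l$, and since $S\ge3$ this implies $\Sigma=\Sigma'$. By Proposition~\ref{prop:exceptional}(ii), $j$ is not neutral in $\M'$. It is therefore balanced there, and $\alpha^j$ is the same in both models. Proposition~\ref{prop:exceptional}(iii) gives $c=c'$, and Lemma~\ref{lem:complete} applies again.
\end{proof}

Species can also fluctuate together because they respond to the same environment. The next theorem separates this effect from interaction.

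\begin{theorem}[Correlated environmental noise]
\label{thm:corr}
Fix any sampling times tending to infinity with bounded gaps. Let $\M$ be a model such that $\Sigma^{-1}\one$ has at least two positive entries, and such that $\one$, $Ae_j$ and $\Sigma e_j$ are linearly independent for at least one $j$. Then every equivalent model, whatever its noise covariance, agrees with $\M$ up to units.
\end{theorem}

\begin{proof}
The first hypothesis makes every species accessible in $\M$. The second makes $\one$, $\alpha^j$ and $\beta^j$ linearly independent, so $j$ is regular. Apply Proposition~\ref{prop:psi} and then Lemma~\ref{lem:complete}.
\end{proof}

For $S\ge3$ the second hypothesis fails only on a proper algebraic set. The vector $\Sigma^{-1}\one$ always has at least one positive entry. All its entries are positive if $\Sigma$ is a positive diagonal matrix plus a non-negative multiple of $\one\one^\top$, or is close to such a matrix.

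\section{Estimation from read counts}
\label{sec:counts}

The theorems above concern the law of the record. We now show that one series of counts is enough to learn the parameters.

Call $\theta$ \emph{persistent} if $A$ is self-limiting and $\max_i\int(c+Ax)_i\,\mu(\dd x)>0$ for every invariant probability measure $\mu$ of $X$ on the boundary of the orthant. This is the usual condition that every subcommunity can be invaded. Hening and Nguyen \cite[Theorems~1.1 and~4.1]{HeningNguyen2018} prove that $X$ then has a unique stationary law $\pi_\theta$ on $(0,\infty)^S$, to which it converges in total variation from every positive state. Their Lyapunov estimate gives $\int\prod_ix_i^{-\delta_i}\,\pi_\theta(\dd x)<\infty$ for some $\delta_i>0$. By Lemma~\ref{lem:bounds}(a), $\pi_\theta$ has all positive moments, so it satisfies \eqref{eq:initial} by H\"older's inequality. A neutral community is not persistent, since its log-ratios form a Brownian motion with drift. Thus Theorem~\ref{thm:main} identifies \emph{every} persistent community of three or more species with independent noises.

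Let $t_k=kh$ and $X(0)\sim\pi_\theta$. We fix units by $A_{jj}=-1$, which only translates $Q$. On day $k$ the sequencer draws $\ell_k$ reads from the distorted composition $p_k=e^{Y_k}/\sum_ie^{Y_{k,i}}$. Given all the $\ell_k$ and $p_k$, the count vectors
\[
  Z_k\sim\mathrm{Multinomial}(\ell_k,p_k)
\]
are independent, and they are the only data. The depths $\ell_k$ are independent and identically distributed, independent of $(\zeta,\varepsilon)$, with an unknown law of unbounded support, such as a Poisson or negative binomial law. A day with $\ell_k=0$ is a missing day.

For a finite sequence $\mathbf m=(m_0,\dots,m_l)$ of multi-indices, let
\[
  \mathsf P_{\mathbf m}(\theta,Q)=\E\prod_{a=0}^l\prod_{i=1}^Sp_{a,i}^{\,m_{a,i}} .
\]
From $Z_0,\dots,Z_n$ we estimate this moment by $\widehat{\mathsf P}_{\mathbf m,n}$, the average of
\begin{equation}
  \prod_{a=0}^l\frac{\prod_i(Z_{k+a,i})_{m_{a,i}}}{(\ell_{k+a})_{|m_a|}}
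  \label{eq:factorial}
\end{equation}
over those $k\le n-l$ with $\ell_{k+a}\ge|m_a|=\sum_im_{a,i}$ for all $a$. It is $0$ if there is no such $k$. With positive summable weights $b_{\mathbf m}$, the cost is
\[
  \mathcal J_n(\theta,Q)=\sum_{\mathbf m}b_{\mathbf m}\bigl|\widehat{\mathsf P}_{\mathbf m,n}-\mathsf P_{\mathbf m}(\theta,Q)\bigr| .
\]

\begin{theorem}[Consistency from counts]
\label{thm:counts}
Let $\Theta$ be a compact set of persistent parameters with $A_{jj}=-1$ that contains the true value $\theta$, and let the true error law $Q$ be arbitrary. Assume either that all covariances in $\Theta$ are diagonal and $\theta$ is not the two-species exception of Theorem~\ref{thm:main}, or that $\theta$ satisfies the hypotheses of Theorem~\ref{thm:corr}. Let $(\theta_n,Q_n)$ minimise $\mathcal J_n$ to within $1/n$ over $\Theta$ and all probability laws on $H$. Then, almost surely, $\theta_n\to\theta$ and $Q_n\to Q$ weakly.
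\end{theorem}

\begin{proof}
We first check that the stationary law is weakly continuous on $\Theta$. Take parameters converging to $\theta'$. By Lemma~\ref{lem:bounds}, their stationary laws have bounded moments, and any limit point $\bar\pi$ on $[0,\infty)^S$ is invariant for $\theta'$. The drift of a stationary $\zeta$ has mean zero, so in the limit $\int(c'+A'x)\,\bar\pi(\dd x)=0$. The interior and the boundary of the orthant are invariant sets. Hence $\bar\pi=a\pi_{\theta'}+(1-a)\mu$, with $\mu$ an invariant probability measure on the boundary. If $a<1$, then $\int(c'+A'x)\,\mu(\dd x)=0$, contrary to persistence. So $\bar\pi=\pi_{\theta'}$.

The statistic \eqref{eq:factorial} lies in $[0,1]$. Given the depths and compositions, its mean is $\prod_{a,i}p_{k+a,i}^{\,m_{a,i}}$. The sequence $(\zeta(kh),\varepsilon_k,\ell_k,Z_k)$ is stationary and ergodic, because $\zeta$ converges in total variation. Therefore, almost surely, $\widehat{\mathsf P}_{\mathbf m,n}\to\mathsf P_{\mathbf m}(\theta,Q)$ for all $\mathbf m$. On this event $\mathcal J_n(\theta,Q)\to0$, so $\mathcal J_n(\theta_n,Q_n)\to0$ and $\mathsf P_{\mathbf m}(\theta_n,Q_n)\to\mathsf P_{\mathbf m}(\theta,Q)$ for all $\mathbf m$. Since the simplex is compact, the finite-dimensional laws of $(p_k)$ under $(\theta_n,Q_n)$ converge to the true ones. The latter are carried by the open simplex, so the laws of $(Y_k)$ converge as well.

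Consider any subsequence along which $\theta_n$ converges, say to $\theta'$. The laws of $Y_0$ and of $L\zeta(0)$ are tight, hence so are the laws $Q_n$ of their difference. Let $Q'$ be a limit point. By Lemma~\ref{lem:bounds}(c), the model $(\theta',\pi_{\theta'},Q')$ is equivalent to the true one. Theorem~\ref{thm:main} or~\ref{thm:corr} gives $\theta'=\theta$. Finally, $L\zeta(0)$ has an exponential moment, so its characteristic function is real-analytic and non-zero on a dense set. The law of $Y_0$ then determines the error law, and $Q'=Q$.
\end{proof}

\begin{remark}[Unbiased measurements]
The units of each species are lost only because the errors may favour some taxa. Suppose that two equivalent stationary persistent models agree up to units, $A'=AD$, and that both error laws have mean zero. Then $DX'(0)$ has the law of $X(0)$, and comparing the means of $Y_0$ shows that $D$ is a multiple of the identity. The whole matrix $A$ is then determined up to one positive factor. In particular the row-normalised couplings $A_{ij}/|A_{ii}|$ reported in \cite{CMS} are identifiable.
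\end{remark}

\section{Discussion}
\label{sec:discussion}

At a fixed instant, the drift of the log-ratios is unchanged if a constant is added to all growth rates, or to all entries of a column of $A$. This suggests that proportions can reveal only differences between species. Theorem~\ref{thm:main} shows that the suggestion is wrong. Such changes alter the dynamics of the biomass, and the biomass acts back on the proportions unless the community is neutral. Formula \eqref{eq:taylor} shows where the information lies: the response of $\E e^{u\cdot\Delta(t)}$ to the hidden abundance of species $j$ spans finitely many functions of time exactly when $-u\cdot\alpha^j$ is a non-negative integer. This fixes the size of the interactions relative to self-limitation, as well as their direction.

The results have limits. The proof uses rare events and arbitrarily long stretches of the record, and it gives no rate of convergence. It does not imply that a few hundred samples determine a large matrix, and the variance problems documented in \cite{CMS} remain. The estimator of Section~\ref{sec:counts} establishes consistency and is not offered as a practical algorithm; we say nothing about the consistency of the Gaussian-filter estimator of \cite{CMS}. We assume that the community follows \eqref{eq:glv}, that all its species are sequenced, and that the error in the log-ratios, before reads are drawn, does not depend on the state.

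Two cases of the identifiability question are left open. One is the two-species matrix excluded in Theorem~\ref{thm:main}, for which the log-ratios can be Brownian on both axes. The other is correlated noise outside the hypotheses of Theorem~\ref{thm:corr}. It would also be useful to know whether a fixed number of consecutive samples is always enough.

\section{Conclusions}
\label{sec:concl}

For a self-limiting stochastic Lotka--Volterra community of at least three species with independent environmental noises, relative abundances determine the growth rates, the noise intensities and the interactions up to units, unless the community is neutral. This remains true under coarse and irregular sampling and under measurement errors of unknown law. When the community persists, these parameters can be estimated consistently from read counts. Measurements of total biomass may improve precision, but within this model they are not needed to identify who affects whom.

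\appendix
\section{Proof of the moment bounds}
\label{app:bounds}

We prove Lemma~\ref{lem:bounds}. The abundances satisfy $\dd X_i=X_i(r_i+(AX)_i)\,\dd t+X_i\,\dd B_i$. By \eqref{eq:selflim}, the drift of $V=V(X)$ is at most $CV-\epsilon V^2$, and its quadratic variation grows at rate at most $CV^2$. After reducing $\epsilon$, the same $w$ and the same constants serve for all parameters near $\theta$.

For (a), the generator $\mathcal L$ therefore satisfies $\mathcal LV^p\le C_p-\gamma_pV^{p+1}$ for $p\ge1$, with $\gamma_p>0$. By localisation, $X$ does not explode, so neither does $\Delta$, and all moments of $V$ are locally bounded in time. Dynkin's formula and Jensen's inequality then show that $y(t)=\E_xV(X(t))^p$ satisfies
\[
  \frac{\dd y}{\dd t}\le C_p-\gamma_p\,y^{1+1/p}.
\]
Hence $y(t)\le C(1+t^{-p})$, with $C$ independent of $x$. Smaller $p$ are covered because $V\ge1$.

For (b), It\^o's formula gives
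\[
  0\le\log V(X(t))\le\log V(x)+Ct-\epsilon\int_0^tV(X(r))\,\dd r+U(t),
\]
where $U$ is a continuous martingale with $U(0)=0$ and $\langle U\rangle_t\le Ct$. Since $|\Delta(t)|\le|\xi(t)|+C\int_0^tV(X(r))\,\dd r$, it follows that
\[
  |\Delta(t)|\le C\bigl(t+\log V(x)+|B(t)|+|U(t)|\bigr).
\]
Both $B(t)$ and $U(t)$ have exponential moments of all orders, bounded uniformly in $x$ and $t\le T$. This proves (b).

For (c), $\Delta$ solves an equation with constant non-degenerate noise and drift $y\mapsto c+A(xe^y)$, which is smooth jointly in $(y,x,\theta)$. Write $B=\Sigma^{1/2}B^0$ with a fixed standard Brownian motion $B^0$. For each path of $B^0$ on which the solution does not explode, Gronwall's inequality shows that the solution is continuous in $(x,\theta)$, uniformly on bounded time intervals. For the support, take a tube around the segment from $0$ to any given point. The drift is bounded there, so by Girsanov's theorem $\Delta$, like $B$, follows the segment within that tube during $[0,t]$ with positive probability. \qed

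\end{document}
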